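# Super-optimal estimation of smooth regression functionals along irregular infinite dimensional paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression estimation from the continuous time observation of a stationary Hilbert valued regressor whose small ball probabilities are at least $\exp(-Ah^{-p})$ on a compact convex set. We assume that the regressor is weakly dependent, with irregular coordinates whose laws are dominated by known Gaussian laws. If the regression function and an independent noise field have Gevrey order $s<1+1/p$ in the regressor, we construct an estimator with mean-square error $\mathcal O(1/T)$. No local time is needed, and the result applies to the stochastic heat equation, for which the kernel estimator has a logarithmic rate at best. Both conditions are sharp for Hölder continuous Gaussian regressors with eigenvalues of order $j^{-1-2/p}$ and i.i.d. normalised coordinates whose spectral measure $m$ has a bounded density. In that case, for $s\ne 1+1/p$, the minimax risk is $\mathcal O(1/T)$ if and only if $s<1+1/p$ and $\sum_k m([k-\frac12,k+\frac12])^{1/2}=\infty$.

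**Keywords:** Regression estimation; Functional variables; Continuous time; Minimax rates; Gevrey classes; Stochastic heat equation.

## 1 Introduction

Castellana and Leadbetter (1986) discovered that an irregular path, observed on a whole interval $[0,T]$, allows a density to be estimated with mean-square error $\mathcal O(1/T)$. This super-optimal rate was extended to regression by Bosq (1997); see also Blanke and Bosq (2008) and Shen and Sun (2010). The phenomenon would be most useful for functional regressors (Ferraty and Vieu (2006)). For these, finite smoothness gives no polynomial rate in discrete time (Mas (2012), Adcock *et al.* (2025)), although polynomial rates are possible for supersmooth functions (Jirak *et al.* (2025)).

Chesneau and Maillot (2013) obtained the rate $1/T$ in a semi-metric space under a small ball version of the Castellana–Leadbetter condition; see also Maillot and Chesneau (2021). This is a condition of local time type, and their example is a real diffusion carried by a curve. It excludes processes such as the solution of the stochastic heat equation, which remains at a distance at least of order $(\log T)^{-1/2}$ from a given point up to time $T$. One may therefore ask whether irregular paths can give the rate $1/T$ for such a process.

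We show that they can, provided that the regression function is smooth enough and the noise is a smooth field independent of the regressor. An irregular path reveals exactly all the derivatives of the response with respect to the regressor, even if the noise is only measurable in time. We smooth these derivatives with a bandwidth depending on their order, and combine them by Taylor's formula. The rate $1/T$ follows below an explicit Gevrey order, equal to $3/2$ for the heat equation. For a class of Gaussian regressors, we prove that this order is optimal, that our spectral condition of irregularity is necessary, and that observations at integer times cannot give the rate $1/T$. To our knowledge, the parametric rate was not previously known over a non-quasi-analytic smoothness class for such regressors.

The recovery of derivatives has its origin in the identity $[f(B),B]_t=\int_0^tf'(B_u)du$ for Brownian motion (Föllmer *et al.* (1995)). Quadratic covariations are used for regression between Itô processes by Mykland and Zhang (2006), and related uniqueness results hold for rough paths (Hairer and Pillai (2013)). Here the identity is extended to every Gaussian process satisfying our spectral condition, and to functions with no regularity in time.

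Section 2 describes the model. The estimator and the theorems are in Section 3, examples are in Section 4, and Section 5 contains the proofs.

## 2 Problem and assumptions

Let $\mathcal H$ be a real separable Hilbert space with norm $|\cdot|$ and closed unit ball $\mathbb B$. Let $(X_t)_{t\in\mathbb R}$ be a stationary process with continuous paths in $\mathcal H$. We observe $(X_t,Y_t)_{t\in[0,T]}$, with $T\ge4$ and
$$Y_t=r(X_t)+\varepsilon_t(X_t),\tag{1}$$
where $\varepsilon_t(y)$ is a centred random field independent of $X$. The aim is to estimate $r(x)$ at a point $x$ of a compact convex set $\mathcal C\subset\mathcal H$.

We set $\mathcal B(z,h)=\{y\in\mathcal C:|y-z|\le h\}$. The $k$-th Fréchet derivative is denoted by $D^k$, and $\|\cdot\|$ is the supremum norm of a $k$-linear form on $\mathbb B^k$. For fixed $s\ge1$ and $L>0$, we put
$$M_k=L^k(k!)^s,\qquad k\ge0.$$
The spectral measure $m$ of a centred stationary process $\xi$ is defined by $\mathbb E(\xi_t\xi_0)=\int e^{i\omega t}m(d\omega)$. With $Q_k=[k-\frac12,k+\frac12]$, we call $m$ *irregular* if
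$$\sum_{k\in\mathbb Z}m(Q_k)^{1/2}=\infty.\tag{2}$$

Our assumptions are the following.

**(H1)** The function $r$ is $C^\infty$ on $\mathcal H$, and $\|D^kr(y)\|\le M_k$ for all $y\in\mathcal C$ and $k\ge0$.

**(H2)** There are constants $p,A,\Lambda>0$ such that

(i) $\mathbb P(X_0\in\mathcal B(z,h))\ge\exp(-Ah^{-p})$ for all $z\in\mathcal C$ and $h\in(0,1]$;

(ii) $\operatorname{Var}\big(\int_0^t\mathbb 1_E(X_u)du\big)\le\Lambda t$ for all Borel sets $E$ and all $t>0$.

**(H3)** The field $\varepsilon$ is jointly measurable. Almost surely, each $\varepsilon_t$ is $C^\infty$ on $\mathcal H$, and $t\mapsto\sup_{y\in K}\|D^k\varepsilon_t(y)\|^2$ is locally integrable for every $k$ and every compact set $K$. For some function $g$ with $0\le g\le1$ and $\int_0^\infty g\le1$,
$$\big|\mathbb E\big(D^k\varepsilon_t(y)[v]\;D^k\varepsilon_u(y')[v']\big)\big|\le M_k^2\,g(|t-u|)$$
for all $k\ge0$, all times $t,u$, all $y,y'\in\mathcal C$ and all $v,v'\in\mathbb B^k$.

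**(H4)** There are an orthonormal basis $(e_j)$ and irregular spectral measures $m_j$ with the following property. For all $j$ and $T$, the law of the pair of paths
$$\big(\langle X_t,e_j\rangle\big)_{t\in[0,T]},\qquad\big(X_t-\langle X_t,e_j\rangle e_j\big)_{t\in[0,T]}$$
is absolutely continuous with respect to a product of two probability measures. The first factor is the law of a continuous centred stationary Gaussian process with spectral measure $m_j$.

The next assumption is used only for lower bounds.

**(H5)** For some $a>0$ and all small $h$, $\mathbb P(|X_0-x|\le h)\le\exp(-ah^{-p})$. For some $\gamma>0$, the $\gamma$-Hölder seminorm of $X$ on $[0,1]$ has a finite mean.

Our reference model is the following one.

**(G)** $X_t=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_j(t)e_j$, where $(e_j)$ is an orthonormal basis and $\lambda_j\asymp j^{-1-2/p}$. The $\xi_j$ are independent centred stationary Gaussian processes of variance one, with uniformly bounded spectral densities. Moreover $\mathbb E|X_t-X_0|^2=\mathcal O(|t|^\alpha)$ for some $\alpha>0$.

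Under (G), let $\Pi_l$ be the projection onto the span of $\{e_j:2^l\le j<2^{l+1}\}$. We take
$$\mathcal C=\mathcal C_R=\{y:|\Pi_ly|\le R\,2^{-l/p}\text{ for all }l\ge0\},$$
with $R$ large enough. Lemma 5.7 shows that (H2) and (H5) then hold, and that $\mathbb P(X_0\in\mathcal C_R)\to1$ as $R\to\infty$. By independence, (H4) holds if every $\xi_j$ has an irregular spectral measure.

**Comments:** (H1) defines a Gevrey ball. For $s>1$ it contains non-zero functions supported in arbitrarily small balls, so $r$ cannot be found by analytic continuation. (H2)-(i) is the usual lower bound on small balls. (H2)-(ii) holds whenever the strong mixing coefficients of $X$ are integrable.

(H3) covers additive noise $U_t$ and heteroscedastic noise $\sigma(X_t)U_t$ with $\sigma$ as in (H1). It also covers responses $Y_t=F(X_t,U_t)$, where $U$ is stationary, independent of $X$ and has integrable strong mixing coefficients, and $\|D^kF(\cdot,u)\|\le M_k$ on $\mathcal H$ for all $u$. The normalisations of $M_0$ and $g$ are obtained by dividing $Y$ by a constant.

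(H4) replaces the Castellana–Leadbetter condition and concerns one coordinate at a time. Our conditions on $r$ and on the noise are more restrictive than those of Chesneau and Maillot (2013). Theorem 3.3 shows that the restriction on $r$ is unavoidable.

## 3 Estimator and results

The estimator uses $\mathcal C$, $p$, the basis $(e_j)$ and the measures $m_j$. Put $I=[1,T-1]$.

*First step: derivatives along the path.* Let $(\psi_{j,n})_{n\ge1}$ be the filters, supported in $[-1,1]$, that Lemma 5.1 constructs from $m_j$. Set
$$w^{j,n}_t=\int_{-1}^1\psi_{j,n}(u)\langle X_{t-u},e_j\rangle\,du,\qquad t\in I.$$
For $Z\in L^2(I)$, let $\partial_jZ$ be the element of $L^2(I)$ such that
$$\int_1^t(\partial_jZ)_u\,du=\lim_{n\to\infty}\int_1^tZ_u\,w^{j,n}_u\,du\quad\text{for all rational }t\in I,\tag{3}$$
and let $\partial_jZ=0$ if there is none. This is a Borel function of $(X,Z)$. Define $J_0(t)=Y_t$ and
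$$J_k(t)[e_{j_1},\dots,e_{j_k}]=(\partial_{j_1}\cdots\partial_{j_k}Y)_t.$$
We extend $J_k(t)$ to a continuous $k$-linear form when possible, and set it to zero otherwise.

**Theorem 3.1** *Under (H1), (H3) and (H4), almost surely, for almost every $t\in I$ and every $k\ge0$,*
$$J_k(t)=D^kr(X_t)+D^k\varepsilon_t(X_t).$$

*Second step: smoothing.* Choose $h_0\in(0,1]$ and $\theta>0$, and put
$$h_n=h_02^{-n\theta},\qquad N=\lceil\log_2T\rceil,\qquad \tau_n(z)=\int_I\mathbb 1_{\mathcal B(z,h_n)}(X_t)\,dt.$$
We define estimators $\Gamma_n$ of $D^{2^n-1}r$ by downward induction, starting from $\Gamma_N=0$. For $n<N$, write $d=2^n$ and $k=d-1$. For $z\in\mathcal C$ and $v\in\mathcal H^k$, set
$$
\begin{aligned}
\Gamma_n(z)[v]=\frac1{\tau_n(z)}\int_I\mathbb 1_{\mathcal B(z,h_n)}(X_t)\bigg\{&\sum_{i=0}^{d-1}\frac{1}{i!}J_{k+i}(t)\big[v,(z-X_t)^i\big]\\
&+\int_0^1\frac{(1-u)^{d-1}}{(d-1)!}\,\Gamma_{n+1}\big(X_t+u(z-X_t)\big)\big[v,(z-X_t)^d\big]du\bigg\}dt.
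\end{aligned}\tag{4}
$$
Here $(z-X_t)^i$ stands for $i$ identical arguments. We set $\Gamma_n(z)[v]=0$ if $\tau_n(z)=0$ or if the integral does not converge absolutely. Our estimator is
$$\hat r_T(x)=\Gamma_0(x).\tag{5}$$
For $n=0$, the first line of (4) is the usual kernel estimator, with a bandwidth that does not depend on $T$. The second line estimates and removes its bias.

**Theorem 3.2** *Suppose that (H1)–(H4) hold and that $s<1+1/p$. Let $\hat r_T$ be defined with $h_0=1$ and $\theta=1/p$. Then, for all $T\ge4$,*
$$\sup_{x\in\mathcal C}\mathbb E\big(\hat r_T(x)-r(x)\big)^2\le\frac CT,$$
*where $C$ depends only on $s,L,p,A,\Lambda$.*

This estimator does not depend on $s$ or $L$. To discuss optimality, fix the law of $X$ and let
$$\mathcal R_T(x)=\inf_{\tilde r}\ \sup_{(r,\varepsilon)}\mathbb E\big(\tilde r-r(x)\big)^2.$$
The supremum is over all pairs satisfying (H1) and (H3). The infimum is over Borel functions of $(X,Y)\in C([0,T],\mathcal H)\times L^2[0,T]$.

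**Theorem 3.3** *Let $x\in\mathcal C$, and suppose that (H2), (H4) and (H5) hold. As $T\to\infty$:*

*(i) If $s<1+1/p$, then $\mathcal R_T(x)\asymp1/T$.*

*(ii) If $s=1+1/p$, there are positive constants $L_0,L_1,c_1,c_2$, independent of $L$, such that $\mathcal R_T(x)\asymp1/T$ for $L\le L_0$, whereas for $L\ge L_1$ and large $T$,*
$$T^{-c_1/L^p}\le\mathcal R_T(x)\le T^{-c_2/L^p}.$$

*(iii) If $s>1+1/p$, then $-\log\mathcal R_T(x)\asymp(\log T)^{1/(p(s-1))}$. In particular, no polynomial rate is attainable.*

The last theorem shows that the rate $1/T$ is due to the continuous observation of an irregular path.

**Theorem 3.4** *Suppose that (G) holds, and let $x\in\mathcal C_R$, $s\ge1$ and $L>0$.*

*(i) If $Y$ is observed only at integer times, the minimax risk is at least $cT^{-4/(p+4)}$ for some $c>0$.*

*(ii) If the $\xi_j$ have a common spectral measure $m$ which is not irregular, then $\mathcal R_T(x)\ge cT^{-4/(p+4)}$ for some $c>0$.*

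*(iii) If the $\xi_j$ have a common spectral measure $m$ and $s\ne1+1/p$, then*
$$\mathcal R_T(x)=\mathcal O\Big(\frac1T\Big)\quad\Longleftrightarrow\quad s<1+\frac1p\ \text{ and }\ \sum_{k\in\mathbb Z}m(Q_k)^{1/2}=\infty.$$

The upper bounds use the whole trajectory. We do not determine how fine a sampling grid must be to retain them.

## 4 Examples

**The stochastic heat equation.** Let $X$ be the stationary solution in $L^2[0,1]$ of
$$dX_t=\Delta X_t\,dt+\sqrt2\,dW_t,$$
with Dirichlet boundary conditions and space-time white noise. In the sine basis, $\lambda_j=(\pi j)^{-2}$, and the $\xi_j$ are independent Ornstein–Uhlenbeck processes with spectral densities $\pi j^2/(\pi^4j^4+\omega^2)$. Also $\mathbb E|X_t-X_0|^2=\mathcal O(|t|^{1/2})$. Hence (G) holds with $p=2$. For each $j$, the series (2) diverges like the harmonic series, so (H4) holds. The worst-case mean-square errors at $x\in\mathcal C_R$ compare as follows.

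| Smoothness | Observation | Estimator | Risk |
|---|---|---|---|
| any $s$ | continuous time | kernel estimator | $\ge c(\log T)^{-2}$ |
| any $s$ | integer times | any | $\ge cT^{-2/3}$ |
| $s<3/2$ | continuous time | (5) | $\asymp T^{-1}$ |
| $s>3/2$ | continuous time | any | $\ge\exp\big(-C(\log T)^{1/(2s-2)}\big)$ |

For the first line, take $\varepsilon=0$ and $r(y)=c|y-x|^2$. Any average of the $Y_t$ with non-negative weights then exceeds $r(x)$ by at least $c\min_{0\le t\le T}|X_t-x|^2$, and Lemma 5.4 applies.

**A non-Gaussian regressor.** Add the drift $-V'(X_t)\,dt$ to this equation, with $V\in C_b^2(\mathbb R)$. This is a reversible gradient system (Da Prato and Zabczyk (1996)). Its invariant law has a density proportional to $\exp(-\int_0^1V(y(u))du)$ with respect to the Gaussian one. This density is bounded above and below, so the small ball bounds and the Poincaré inequality are preserved. This gives (H2) and the first part of (H5). By Girsanov's theorem, the stationary law on $[0,T]$ has a square integrable density with respect to that of the linear equation. This gives (H4) and the second part of (H5). The threshold is again $s=3/2$.

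**Fractional regularity.** Suppose that, in (G), the $\xi_j$ have a spectral density proportional to $(1+\omega^2)^{-H-1/2}$, with $0<H<1$. Then $m(Q_k)^{1/2}\asymp|k|^{-H-1/2}$. For $s<1+1/p$, the rate $1/T$ is therefore attainable if and only if $H\le1/2$.

## 5 Proofs

### 5.1 Intermediary results

We write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. The positive constants $c$ and $C$ may change from line to line.

The first two lemmas provide the filters and the differentiation formula.

**Lemma 5.1** *Let $m$ be an irregular spectral measure. There are real, even, continuous functions $\psi_n$, supported in $[-1,1]$, such that*
$$\int\hat\psi_n\,dm=1,\qquad\sup_{k\in\mathbb Z}\int_{Q_k}\hat\psi_n^2\,dm\le2^{-n}.$$

**Lemma 5.2** *Let $\xi$ be a continuous centred stationary Gaussian process with irregular spectral measure $m$, and let $w^n=\psi_n*\xi$. Let $(t,u)\mapsto f_t(u)$ be measurable on $I\times\mathbb R$, with $f_t\in C_c^\infty(\mathbb R)$ and $\int_I(\|f_t\|_\infty^2+\|f_t'\|_\infty^2)dt<\infty$. Then, almost surely,*
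$$\int_If_t(\xi_t)\,w^n_t\,dt\longrightarrow\int_If_t'(\xi_t)\,dt.$$

Lemma 5.3 bounds the error of (5) for any choice of $h_0$ and $\theta$. Put
$$K_0=e\,2^s4^{1+\theta},\qquad q_n=K_0Lh_0\,2^{n(s-1-\theta)},\qquad b_n=\max(q_n,q_n^2)^{2^n-1},\qquad A_1=\tfrac32\,4^pA.$$

**Lemma 5.3** *Under (H1)–(H4), for every $x\in\mathcal C$,*
$$\Big(\mathbb E\big(\hat r_T(x)-r(x)\big)^2\Big)^{1/2}\le\sum_{n=0}^{N-1}b_n\min\bigg\{1,\sqrt{\frac{8(1+\Lambda)}T}\,\exp(A_1h_n^{-p})\bigg\}+b_N.$$

The next three lemmas serve for the lower bounds.

**Lemma 5.4** *Under (H5), there is $c_0>0$ such that*
$$\mathbb P\Big(\min_{0\le t\le T}|X_t-x|>c_0(\log T)^{-1/p}\Big)\longrightarrow1.$$

**Lemma 5.5** *Let $s>1$ and $\beta=1/(s-1)$. There is $c_s>0$ such that, for all $h>0$, some function $f$ satisfies the bounds of (H1) on the whole of $\mathcal H$, vanishes on $\{y:|y-x|\ge h\}$, and has*
$$f(x)=\exp\big(-(c_sLh)^{-\beta}\big).$$

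**Lemma 5.6** *Let $(\nu_k)$ be a symmetric probability on $\mathbb Z$. Let $U$ be a centred stationary Gaussian process, independent of $X$, with spectral density*
$$f_\nu(\omega)=\sum_k\frac{\nu_k}{\pi(1+(\omega-k)^2)}.$$
*Then $\varepsilon_t(y)=U_t$ satisfies (H3). Let $r$ be continuous, with $\mathbb E(r(X_t)r(X_0))=\int e^{i\omega t}m_r(d\omega)$ for a finite measure $m_r$. The Kullback–Leibler divergence between the laws of the observation under the regression functions $r$ and $0$ is at most $T\int f_\nu^{-1}dm_r$.*

The last lemma checks our assumptions in the Gaussian model.

**Lemma 5.7** *Under (G), $\mathbb P(X_0\in\mathcal C_R)\to1$ as $R\to\infty$. For $R$ large enough, (H2) holds with $\mathcal C=\mathcal C_R$. Assumption (H5) holds at every $x$.*

### 5.2 Proofs of the intermediary results

**Proof of Lemma 5.1.** Choose an even Schwartz function $\chi\ge0$, with $\chi\ge1$ on $Q_0$, which is the Fourier transform of a function supported in $[-1,1]$. A multiple of $\hat\zeta^2$ will do, where $\zeta\ge0$ is an even smooth bump supported in $[-\frac12,\frac12]$. Put
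$$\mu_k=m(Q_k),\qquad u_k=\sum_{l\in\mathbb Z}\frac{\sqrt{\mu_l}}{(1+|k-l|)^2},\qquad\kappa_P(\omega)=\sum_{|k|\le P}\frac{\chi(\omega-k)}{u_k}.$$
We have $0<u_k=u_{-k}<\infty$. Hence $\kappa_P$ is the Fourier transform of a real, even, continuous function supported in $[-1,1]$.

For $\omega\in Q_l$,
$$\sqrt{\mu_l}\,\kappa_P(\omega)\le\sum_k\chi(\omega-k)(1+|k-l|)^2\le C.$$
Thus $\int_{Q_l}\kappa_P^2\,dm\le C^2$, uniformly in $l$ and $P$. Also $\int\kappa_P\,dm\ge\sum_{|k|\le P}\mu_k/u_k$. If $\sum_k\mu_k/u_k=\infty$, we can therefore take $\hat\psi_n=\kappa_P/\int\kappa_Pdm$ with $P$ large enough.

To prove this divergence, let $\delta\in(0,1]$ and set
$$\alpha_k=(1+\delta|k|)^{-2/3},\qquad S_\delta=\sum_k\alpha_k\sqrt{\mu_k}.$$
The sum $S_\delta$ is finite by the Cauchy–Schwarz inequality. Since $\alpha_k\le\alpha_l(1+|k-l|)^{2/3}$, we have $\sum_k\alpha_ku_k\le CS_\delta$, with $C$ independent of $\delta$. Therefore
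$$S_\delta^2\le\Big(\sum_k\frac{\mu_k}{u_k}\Big)\Big(\sum_k\alpha_k^2u_k\Big)\le CS_\delta\sum_k\frac{\mu_k}{u_k}.$$
By (2), $S_\delta\to\infty$ as $\delta\to0$, which gives the divergence. $\square$

**Proof of Lemma 5.2.** Fix $n$ and write $w=w^n$. The function
$$\rho(t-u)=\operatorname{Cov}(\xi_t,w_u)=\int e^{i\omega(t-u)}\hat\psi_n(\omega)\,m(d\omega)$$
is even, and $\rho(0)=1$.

*Two covariance bounds.* Let $Z\in L^2(I)$ be deterministic, extended by zero. By Plancherel's identity,
$$\sum_k\sup_{Q_k}|\hat Z|^2\le\int\big(|\hat Z|^2+2|\hat Z||\hat Z'|\big)d\omega\le2\pi(1+2T)\|Z\|_2^2.$$
With $\eta_n=2\pi(1+2T)2^{-n}$, Lemma 5.1 gives
$$\iint Z_tZ_u\operatorname{Cov}(w_t,w_u)\,dt\,du=\int|\hat Z|^2\hat\psi_n^2\,dm\le\eta_n\|Z\|_2^2.\tag{6}$$
It follows that $\operatorname{Cov}(\xi_t,\int Z_uw_udu)^2\le m(\mathbb R)\eta_n\|Z\|_2^2$. Taking the supremum over $Z$ of norm one, we get
$$\int_I\rho(t-u)^2du\le m(\mathbb R)\eta_n.\tag{7}$$

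*Second moment of the error.* We abbreviate $f_t(\xi_t)$ to $f_t$, and likewise for the derivatives. Put $R_t=f_tw_t-f_t'$. Gaussian integration by parts with respect to $w_t$, together with $\rho(0)=1$, gives
$$\mathbb E(R_tR_u)=\operatorname{Cov}(w_t,w_u)\,\mathbb E(f_tf_u)+\rho(t-u)\,\mathbb E\big(f_t(f_u'w_u-f_u'')\big).$$
A second integration by parts, with respect to $w_u$, shows that the last expectation equals $\rho(t-u)\mathbb E(f_t'f_u')$. This is the classical covariance identity for Skorokhod integrals (Nualart (2006)).

We now integrate over $I^2$. For the first term we apply (6), path by path, to $Z_t=f_t(\xi_t)$. For the second we use $2|f'_tf'_u|\le f_t'^2+f_u'^2$ and (7). This yields
$$\mathbb E\Big(\int_IR_t\,dt\Big)^2\le\eta_n\int_I\big(\|f_t\|_\infty^2+m(\mathbb R)\|f_t'\|_\infty^2\big)dt.$$
The bound is summable in $n$, so $\int_IR_t\,dt\to0$ almost surely. $\square$

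**Proof of Lemma 5.3.** We use Theorem 3.1, whose proof relies only on Lemmas 5.1 and 5.2. Fix the path of $X$, and let $\|\cdot\|_\varepsilon$ be the $L^2$ norm with respect to the independent field $\varepsilon$. Set
$$\mathcal E_n=\sup_{z\in\mathcal C,\ v\in\mathbb B^{2^n-1}}\big\|\Gamma_n(z)[v]-D^{2^n-1}r(z)[v]\big\|_\varepsilon .$$
Then $\mathcal E_N\le M_{2^N-1}$.

*Occupation times.* Choose a maximal family $(z_l)$ in $\mathcal C$ whose mutual distances exceed $h_n/2$. Put $\phi=\exp(-A4^ph_n^{-p})$. The balls $\mathcal B(z_l,h_n/4)$ are disjoint and have probability at least $\phi$, so there are at most $1/\phi$ of them. Each $\mathcal B(z,h_n)$ with $z\in\mathcal C$ contains one of them.

Let $\tau_n^*$ be the smallest of their occupation times during $I$, so that $\tau_n(z)\ge\tau_n^*$ on $\mathcal C$. By (H2)-(ii) and Chebyshev's inequality,
$$\mathbb P\big(\tau_n^*<(T-2)\phi/2\big)\le\frac{4\Lambda}{(T-2)\phi^3}.$$
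Hence $\sigma_n=\min(1,2/\tau_n^*)^{1/2}$ satisfies
$$\mathbb E\sigma_n^2\le\min\Big\{1,\frac{8(1+\Lambda)}{T\phi^3}\Big\}.\tag{8}$$

*Recursion for the error.* Let $n<N$, $d=2^n$ and $k=d-1$, and suppose that $\mathcal E_{n+1}<\infty$. Fix $z\in\mathcal C$ with $\tau=\tau_n(z)>0$, and fix $v\in\mathbb B^k$. By convexity, every point at which $\Gamma_{n+1}$ is evaluated in (4) lies in $\mathcal C$. The integrands in (4) thus have bounded $\|\cdot\|_\varepsilon$ norms, and the integrals converge absolutely almost surely.

If we replace $J_{k+i}(t)$ by $D^{k+i}r(X_t)$ and $\Gamma_{n+1}$ by $D^{k+d}r$, Taylor's formula shows that the braces in (4) equal $D^kr(z)[v]$. The error therefore has two parts.

The first part is the sum over $i<d$ of
$$\frac1{i!\,\tau}\int_I\mathbb 1_{\mathcal B(z,h_n)}(X_t)\,D^{k+i}\varepsilon_t(X_t)\big[v,(z-X_t)^i\big]dt.$$
For any set $S$ of measure $\tau$, we have $\iint_{S^2}g(|t-u|)\,dt\,du\le\min(\tau^2,2\tau)$. By (H3), the $i$-th term has norm at most $\sigma_nh_n^iM_{k+i}/i!$.

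The second part is the integral involving $\Gamma_{n+1}-D^{k+d}r$. Its evaluation points and directions are deterministic, since $X$ is fixed. By Minkowski's inequality, its norm is at most $h_n^d\mathcal E_{n+1}/d!$.

Finally, if $\tau_n(z)=0$, then $\sigma_n=1$ and the error is at most $M_k$. In all cases,
$$\mathcal E_n\le a_n\sigma_n+\frac{h_n^d}{d!}\,\mathcal E_{n+1},\qquad a_n=\sum_{i=0}^{d-1}\frac{h_n^iM_{k+i}}{i!}.$$
With $P_n=\prod_{l<n}h_l^{2^l}/(2^l)!$, iteration gives
$$\mathcal E_0\le\sum_{n<N}P_na_n\sigma_n+P_NM_{2^N-1}.\tag{9}$$

*Upper bound for the coefficients.* We use $j!\ge(j/e)^j$ and $\sum_{l<n}l2^l=(n-2)d+2$. They give
$$P_n\le\big(e\,h_04^{1+\theta}\big)^{d-1}d^{-(1+\theta)d}.$$
For $i<d$, we have $(k+i)!/i!\le(2d)^k$ and $((k+i)!)^{s-1}\le(2d)^{(s-1)(k+i)}$. Thus
$$\frac{h_n^iM_{k+i}}{i!}\le\big(L(2d)^s\big)^{d-1}\big(Lh_n(2d)^{s-1}\big)^i\le\big(L(2d)^s\big)^{d-1}q_n^i.$$
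Multiplying these bounds, we obtain
$$P_na_n\le d^{-1-\theta}\sum_{i=0}^{d-1}q_n^{d-1+i}\le b_n.$$
The term $i=0$ of the same computation gives $P_NM_{2^N-1}\le b_N$.

*Final bound.* Take the $L^2$ norm with respect to $X$ on the right of (9), and use (8) with $\phi^{-3/2}=\exp(A_1h_n^{-p})$. $\square$

**Proof of Lemma 5.4.** Put $h=c_0(\log T)^{-1/p}$. By Markov's inequality, outside an event of probability $\mathcal O(T^{-1/2})$, the Hölder seminorm of $X$ is at most $T^{3/2}$ on every interval $[i,i+1]$ with $0\le i\le T$.

Take a grid of $[0,\lfloor T\rfloor+1]$ containing the integers, with mesh at most $T^{-2/\gamma}$ and $\mathcal O(T^{1+2/\gamma})$ points. Outside the exceptional event and for large $T$, each $X_t$ is within $T^{-1/2}\le h$ of a value of $X$ on the grid. The probability that one of these values is within $2h$ of $x$ is
$$\mathcal O\big(T^{1+2/\gamma-a(2c_0)^{-p}}\big).$$
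This tends to zero if $c_0$ is small enough. $\square$

**Proof of Lemma 5.5.** We use the classical flat function of the Gevrey class. Let $q(y)=h-|y-x|^2/h$ and $\kappa>0$. Set $f=\exp(-(\kappa q)^{-\beta})$ where $q>0$, and $f=0$ elsewhere. This function is $C^\infty$, takes values in $[0,1]$, and has vanishing derivatives where $q\le0$.

Choose $\delta\in(0,\frac14)$, depending only on $s$, such that $\operatorname{Re}(1+z)^{-\beta}\ge\frac12$ for complex $|z|\le3\delta$. Fix $y$ with $u=q(y)>0$, and fix $v\in\mathbb B$. The polynomial $\zeta\mapsto q(y+\zeta v)$ differs from $u$ by at most $3\delta u$ on the complex disc $|\zeta|\le\delta u$. For $k\ge1$, Cauchy's estimate gives
$$|D^kf(y)[v^k]|\le k!\,(\delta u)^{-k}e^{-(\kappa u)^{-\beta}/2}\le k!\Big(\frac\kappa\delta\Big)^k\Big(\frac{2k}{\beta e}\Big)^{k/\beta}\le\Big(\frac{\kappa(2/\beta)^{1/\beta}}\delta\Big)^k(k!)^s.$$
By polarisation, $\|D^kf(y)\|$ is at most $e^k$ times this bound. Take $\kappa=c_sL$ with $c_s=\delta(\beta/2)^{1/\beta}/e$. $\square$

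**Proof of Lemma 5.6.** The covariance of $U$ is $e^{-|t|}\sum_k\nu_ke^{ikt}$. A measurable version of $U$ therefore satisfies (H3) with $g(t)=e^{-t}$.

Let $\vartheta$ be the trapezoidal function equal to $1$ on $[0,T]$ and to $0$ outside $[-1,T+1]$. Put $S_t=\vartheta(t)r(X_t)$. Given $X$, the two laws of $Y$ are those of the restrictions of $U+S$ and $U$ to $[0,T]$. By the Cameron–Martin formula, the divergence between the joint laws is at most
$$\frac1{8\pi^2}\,\mathbb E\int\frac{|\hat S(\omega)|^2}{f_\nu(\omega)}d\omega=\frac1{8\pi^2}\iint\frac{|\hat\vartheta(\omega-v)|^2}{f_\nu(\omega)}\,d\omega\,m_r(dv).$$
We have $f_\nu(v)\le2(1+(\omega-v)^2)f_\nu(\omega)$ and $\int|\hat\vartheta(\omega)|^2(1+\omega^2)d\omega\le2\pi(T+3)$. The stated bound follows. $\square$

**Proof of Lemma 5.7.** Put $\rho_l=2^{-l/p}$. The range of $\Pi_l$ has dimension $n=2^l$, and $\lambda_j\asymp\rho_l^2/n$ on this block. Thus $|\Pi_lX_0|^2$ has mean at most $C\rho_l^2$ and variance at most $C\rho_l^42^{-l}$. For large $R$, Chebyshev's inequality gives $\mathbb P(X_0\notin\mathcal C_R)\le CR^{-4}$. Fix $R$ for which this is at most $1/2$.

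*Small balls.* The density of $\Pi_lX_0$ is at most $(C\sqrt n/\rho_l)^n$ everywhere, and at least $(c\sqrt n/\rho_l)^n$ on the centred ball of radius $R\rho_l$. A ball of radius $u$ in $\mathbb R^n$ has volume between $(2u/\sqrt n)^n$ and $(5u/\sqrt n)^n$. Hence
$$\mathbb P(|X_0-x|\le h)\le(Ch/\rho_l)^{2^l}.$$
Taking the largest $l$ with $Ch/\rho_l\le1/e$ gives the first part of (H5). The second part follows from Kolmogorov's criterion and the equivalence of Gaussian moments.

Now let $z\in\mathcal C_R$, let $q\ge0$ be an integer, and put $\delta_l=2^{-2(q-l)/p}$ for $l\le q$. Consider the event on which
$$\big|\Pi_lX_0-(1-\tfrac{\delta_l}2)\Pi_lz\big|\le\tfrac12\delta_lR\rho_l\quad(l\le q),\qquad|\Pi_lX_0|\le R\rho_l\quad(l>q).$$
On this event, $X_0\in\mathcal C_R$ and
$$|X_0-z|^2\le R^2\sum_{l\le q}\delta_l^2\rho_l^2+4R^2\sum_{l>q}\rho_l^2\le C_1\rho_q^2.$$
Since the blocks are independent, its probability is at least
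$$\tfrac12\prod_{l\le q}(c\delta_l)^{2^l}\ge\exp(-C2^q).$$
Taking the smallest $q$ with $C_1\rho_q^2\le h^2$ gives (H2)-(i).

*Dependence.* Let $G$ bound the spectral densities of the $\xi_j$. Expand $\mathbb 1_E(X_t)-\mathbb P(X_0\in E)$ in the orthonormal basis of finite products of Hermite polynomials of the $\xi_j(t)$. Distinct products are uncorrelated at any two times. The spectral density of a non-constant product is a convolution of probability densities bounded by $G$, so it is bounded by $G$. Plancherel's identity gives (H2)-(ii) with $\Lambda=2\pi G$. $\square$

### 5.3 Proofs of the theorems

**Proof of Theorem 3.1.** By independence, we may fix a realisation of $\varepsilon$ with the path properties in (H3). Fix indices $j,j_1,\dots,j_k$ and put
$$F_t(y)=D^k(r+\varepsilon_t)(y)[e_{j_1},\dots,e_{j_k}].$$
Both $F_t(X_t)$ and $DF_t(X_t)[e_j]$ belong to $L^2(I)$, since the path of $X$ on $I$ is compact. We claim that, almost surely, for every rational $t\in I$,
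$$\lim_{n\to\infty}\int_1^tF_u(X_u)\,w_u^{j,n}\,du=\int_1^tDF_u(X_u)[e_j]\,du.\tag{10}$$

Write $X_u=z_u+\xi_ue_j$ with $\xi_u=\langle X_u,e_j\rangle$. By (H4) and Fubini's theorem, it is enough to prove (10) when $z$ is a fixed continuous path and $\xi$ is Gaussian with spectral measure $m_j$.

Let $\zeta\in C_c^\infty(\mathbb R)$ equal $1$ on $[-1,1]$. For an integer $P\ge1$, set
$$f_u(b)=\mathbb 1_{\{u\le t\}}\,F_u(z_u+be_j)\,\zeta(b/P).$$
Only values of $F_u$ on a fixed compact set are involved, so Lemma 5.2 applies. It gives (10) almost surely on $\{\sup_I|\xi|<P\}$. Letting $P\to\infty$ proves the claim.

By (3), $\partial_j$ therefore maps $(F_t(X_t))_{t\in I}$ to $(DF_t(X_t)[e_j])_{t\in I}$. We conclude by induction on $k$. Indeed, there are countably many choices of indices, and a continuous multilinear form is determined by its values on the basis. $\square$

**Proof of Theorem 3.2.** Here $h_n^{-p}=2^n$, and $q_n\to0$ because $s-1<\theta$. Hence
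$$\sum_{n\ge0}b_n\exp(A_12^n)<\infty,\qquad b_N\le Ce^{-2^N}\le Ce^{-T}.$$
The result follows from Lemma 5.3. $\square$

For the lower bounds we use Le Cam's two-point inequality (Tsybakov (2009), Section 2.2 and Theorem 2.2). Consider two admissible models whose regression functions differ by $\Delta$ at $x$. If their laws have total variation distance $\mathrm{TV}$ and Kullback–Leibler divergence $\mathrm{KL}$, then the minimax risk is at least
$$\Delta^2\max\Big\{\frac{1-\mathrm{TV}}8,\ \frac{e^{-\mathrm{KL}}}{16}\Big\}.\tag{11}$$

**Proof of Theorem 3.3.**

*The parametric cases.* Apply Lemma 5.6 with $\nu_0=1$ to the constant function $r=T^{-1/2}$. The measure $m_r$ is a mass $1/T$ at the origin, so $\mathrm{KL}\le\pi$. By (11), $\mathcal R_T(x)\ge c/T$ for all $s$ and $L$. Together with Theorem 3.2, this proves (i).

If $s=1+1/p$, take $h_0=1$ and $\theta=1/p$, so that $q_n=K_0L$. For $L\le L_0=e^{-A_1}/(2K_0)$, we have $\sum_nb_n\exp(A_12^n)<\infty$ and $b_N\le2^{1-T}$. Lemma 5.3 gives the first part of (ii).

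*Upper bound for $s\ge1+1/p$.* Put $\beta=1/(s-1)\le p$. Take $\theta=s-1$ and $h_0=\min\{1,(eK_0L)^{-1}\}$, so that $b_n\le e^{1-2^n}$. Let
$$D_T=\Big(\frac{h_0^p\log T}{4A_1}\Big)^{\beta/p}.$$
If $2^n\le D_T$, then $\exp(A_1h_n^{-p})\le T^{1/4}$. Splitting the sum of Lemma 5.3 at $2^n=D_T$, we get
$$\mathcal R_T(x)\le C\big(T^{-1/2}+e^{-2D_T}\big).\tag{12}$$

*Lower bound for $s\ge1+1/p$.* Take $\varepsilon=0$. Compare $r=0$ with the function of Lemma 5.5 for $h=c_0(\log T)^{-1/p}$. By Lemma 5.4, the two observations coincide with probability tending to one. For large $T$, (11) gives
$$\mathcal R_T(x)\ge\frac1{16}\exp\Big(-2(c_sc_0L)^{-\beta}(\log T)^{\beta/p}\Big).\tag{13}$$

If $\beta<p$, then (12) and (13) prove (iii). If $\beta=p$ and $L$ is large, then $h_0=(eK_0L)^{-1}$ and the second term dominates in (12). Both bounds are then constant multiples of powers of $T$ with exponents proportional to $-L^{-p}$. This completes (ii). $\square$

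**Proof of Theorem 3.4.**

*A quadratic alternative.* Write $y_j=\langle y,e_j\rangle$. For each $j$, choose $P_j(u)$ among $u$, $-u$ and $1-u^2$ so that $P_j(x_j/\sqrt{\lambda_j})\ge1/2$. With $n=\lceil T^{p/(p+4)}\rceil$, put
$$r(y)=c\sum_{n\le j<2n}\lambda_jP_j\big(y_j/\sqrt{\lambda_j}\big).$$
This polynomial has degree at most two. On $\mathcal C_R$, it and its first two derivatives are bounded by a multiple of $c$, uniformly in $n$. Hence (H1) holds for a small $c$ independent of $T$. We have
$$r(x)^2\ge\frac{c^2}4\Big(\sum_{n\le j<2n}\lambda_j\Big)^2\asymp T^{-4/(p+4)},\qquad\sum_{n\le j<2n}\lambda_j^2\le\frac CT.\tag{14}$$
The processes $P_j(\xi_j(t))$ are independent and centred, with variance at most two. By (11), parts (i) and (ii) follow if we find an admissible noise for which the divergence between $r$ and $0$ stays bounded.

*Proof of (i).* Take $\varepsilon_t(y)=W_t-W_{t-1}$, where $W$ is an independent Brownian motion. This noise satisfies (H3), and its values at integer times are i.i.d. standard normal. The divergence equals $\frac12(\lfloor T\rfloor+1)\,\mathbb E\,r(X_0)^2$, which is bounded by (14).

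*Proof of (ii).* The spectral measure of $1-\xi_j^2$ is $2\,m*m$. With $\bar m=m+m*m$, (14) therefore gives $m_r\le C\bar m/T$. Moreover,
$$(m*m)(Q_k)\le\sum_{|i+l-k|\le1}m(Q_i)\,m(Q_l).$$
By subadditivity of the square root,
$$\sum_k(m*m)(Q_k)^{1/2}\le3\Big(\sum_km(Q_k)^{1/2}\Big)^2<\infty.$$
We may thus take $\nu_k$ proportional to $\bar m(Q_k)^{1/2}$ in Lemma 5.6. Then $f_\nu\ge c\,\bar m(Q_k)^{1/2}$ on $Q_k$, and
$$\mathrm{KL}\le C\int f_\nu^{-1}\,d\bar m\le C\sum_k\bar m(Q_k)^{1/2}<\infty,$$
uniformly in $T$.

*Proof of (iii).* If $m$ is not irregular, part (ii) excludes the rate $1/T$. If $m$ is irregular, then (H4) holds, and (H2) and (H5) hold by Lemma 5.7. Theorem 3.3 gives the conclusion. $\square$
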